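\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}

\title{Learning ground and thermal states from a few copies\\ without transportation cost inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rouz\'e and Stilck Fran\c{c}a showed that the extensive properties of a Gibbs state can be learned from polylogarithmically many copies if the state satisfies a transportation cost inequality. They conjectured that decay of correlations should be enough, with gapped ground states in higher dimensions as a target. We remove the transportation cost hypothesis on lattices of any fixed dimension, in two ways. First, for every unique gapped ground state, and for every Gibbs state with exponentially decaying correlations, $\poly(k,\log\eps^{-1})\,\eps^{-2}\log n$ copies suffice to learn all $k$-qubit marginals to trace distance $\eps$. Second, for every Gibbs state at every temperature, $\poly(\ell,\beta,\eps^{-1})$ copies give an estimate whose Wasserstein error per site is at most $\eps$ plus a constant times that of the best product state over blocks of side $\ell$. This contains the earlier sample complexity theorem on lattices, removes its dependence on the system size, and covers ordered phases in which the inequality fails. Both results come from new bounds on the number of distinguishable ways in which an equilibrium state can look inside a finite region. We also show that decay of correlations without a Hamiltonian is not enough.
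\end{abstract}

\section{Introduction}

Tomography turns copies of a quantum state into a classical description of it. For an arbitrary state of $n$ qubits this takes exponentially many copies, so one has to restrict the states, the observables, or both.

Restricting the states to Gibbs or gapped ground states of local Hamiltonians brings the cost down to $\poly(n)$, since such states have few parameters \cite{AAKS,Bluhm,HPS}. Restricting the observables to those on $k$ qubits brings it down to $e^{\cO(k)}\log n$, by classical shadows \cite{HKP}. Rouz\'e and Stilck Fran\c{c}a \cite[Theorem 1.1]{RF} obtained both savings at once. If a Gibbs state satisfies a transportation cost (TC) inequality, then $\poly(\eps^{-1},\log n)$ copies determine it to error $\eps n$ in the quantum Wasserstein distance. Extensive sums of $k$-local observables can then be estimated from $\poly(k,\eps^{-1},\log n)$ copies. They conjectured an extension to states with exponential decay of correlations, and in particular to gapped ground states on higher-dimensional lattices.

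The closest later result is that of Onorati, Rouz\'e, Stilck Fran\c{c}a and Watson \cite{ORFW}. It gives the Wasserstein guarantee from $\operatorname{polylog}(n)$ copies for Gibbs states with decaying correlations that are commuting, at high temperature, or uniformly Markov. It rests on continuity of the state in the parameters of the Hamiltonian, which is derived from decay of correlations throughout a parametrized family. Those parameters can now be learned at every temperature \cite{CAN,YangLearn}. This does not remove the need for continuity: in an ordered phase, a vanishingly small change of the parameters changes the state macroscopically. At zero temperature the state need not determine its Hamiltonian at all. Other approaches charge observables exponentially for their locality \cite{DKP}, or require access to the Hamiltonian \cite{Farhi,ChenKing,ChenGilyen}.

This leaves the question that we address: \emph{can an equilibrium state of an unknown Hamiltonian be learned from few copies, at a cost polynomial in the locality, with no TC inequality and no assumption on nearby Hamiltonians?} Table~\ref{tab} summarizes our answer.

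\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Result & Assumptions on the state & Guarantee & Copies\\\hline
\cite{HKP} & none & every $k$-marginal & $e^{\cO(k)}\eps^{-2}\log n$\\
\cite{RF} & Gibbs with TC & $W_1\le\eps n$ & $\poly(\eps^{-1},\log n)$\\
\cite{ORFW} & uniformly clustering Gibbs family & $W_1\le\eps n$ & $\poly(\eps^{-1},\log n)$\\\hline
Thm.~\ref{thm:marg} & gapped ground, or clustering Gibbs & every $k$-marginal & $\poly(k,\log\eps^{-1})\eps^{-2}\log n$\\
Thm.~\ref{thm:W1} & gapped ground, or any Gibbs & $W_1\le(56b_\ell+\eps)n$ & $\poly(\ell,\eps^{-1})$\\\hline
\end{tabular}
\caption{Sample complexities at fixed temperature, gap and correlation length. The quantity $b_\ell$ is defined in Eq.~\eqref{eq:bl}.}\label{tab}
\end{table}

We now introduce the notions needed to state the results.

\subsection{Lipschitz observables}

Place a qubit on each of the $n=L^D$ sites of $\Lambda=\{1,\dots,L\}^D$, with the $\ell_\infty$ distance. Following \cite{DMTL}, let
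\[
\|O\|_{\Lip}=2\max_{x}\min_{O'}\|O-I_x\otimes O'\|,\qquad
W_1(\rho,\sigma)=\max_{\|O\|_{\Lip}\le1}\tr[O(\rho-\sigma)],
\]
where $O$ is Hermitian. The Lipschitz constant of \cite{RF} is $\sqrt n$ times this one, so their recovery guarantee reads $W_1\le\eps n$.

Cut $\Lambda$ after every $\ell$-th site in each direction. We call the pieces \emph{blocks}, and a tensor product of arbitrary states on the blocks a \emph{block product}. Set
\begin{equation}\label{eq:bl}
b_\ell(\sigma)=\frac1n\min\{W_1(\sigma,\pi):\pi\text{ a block product}\}.
\end{equation}
Approximation by independent blocks in this metric is a classical idea from Ornstein's theory of Bernoulli shifts \cite{Ornstein}.

\subsection{Transportation cost inequalities and decay of correlations}

A \emph{local Hamiltonian} is a sum $H=\sum_{x\in\Lambda}h_x$, where $\|h_x\|\le1$ and $h_x$ acts on the ball of radius $r_0$ around $x$. The terms need not commute and need not be translation invariant. The Gibbs state is $e^{-\beta H}/\tr e^{-\beta H}$. We take $\beta\ge1$, as smaller values can be absorbed into $H$. Throughout, $D$ and $r_0$ are fixed, and the degrees of all polynomials depend only on $D$.

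A state $\sigma$ satisfies TC with constant $\alpha$ if $W_1(\rho,\sigma)\le\sqrt{nD(\rho\|\sigma)/(2\alpha)}$ for all $\rho$. We call $\sigma$ \emph{$\xi$-clustering}, for $\xi\ge1$, if
\begin{equation}\label{eq:clust}
\big|\tr[\sigma OO']-\tr[\sigma O]\tr[\sigma O']\big|\le |A'|\,e^{\xi|A|-\dist(A,A')/\xi}\,\|O\|\|O'\|
\end{equation}
for all observables $O,O'$ on disjoint regions $A,A'$. This is weaker than the usual definitions of exponential decay of correlations, since the prefactor may be exponential in $|A|$. We consider three classes of states, each with a parameter $\zeta$:
\begin{itemize}
\item $\cG(\Delta)$, the unique ground states of local Hamiltonians with gap at least $\Delta\in(0,1]$, with $\zeta=\Delta^{-1}$;
\item $\cT(\beta)$, all Gibbs states of local Hamiltonians, with $\zeta=\beta$;
\item $\cT(\beta,\xi)$, the $\xi$-clustering states in $\cT(\beta)$, with $\zeta=\beta+\xi$.
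\end{itemize}
The gap is that of the full Hamiltonian only, and clustering is required of the target state only. The learner knows the class and nothing else about $H$.

\subsection{Counting methods}

A class of states with a small net can be learned by hypothesis selection \cite{Yatracos,BO}. A net for the global state has size $e^{\Omega(n)}$, which is too large for us. A marginal on $k$ qubits is not obviously simpler. It depends on every term of the Hamiltonian, and a net for all $k$-qubit states is doubly exponential in $k$. Our main structural result is that a singly exponential net exists.

\begin{theorem}[Few marginals]\label{thm:net}
Let $\cC$ be $\cG(\Delta)$ or $\cT(\beta,\xi)$, let $A\subset\Lambda$ have $k$ sites, and let $0<\theta<1/2$. The set $\{\sigma_A:\sigma\in\cC\}$ has a $\theta$-net in trace norm whose size $M$ satisfies
\[
\log M\le\poly(k,\zeta,\log\theta^{-1}),
\]
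uniformly in $n$. For ground states with a constant gap, $\log M=\cO\big(k(k+\log\theta^{-1})^{D+1}\big)$.
\end{theorem}

The terms of $H$ near $A$ do not determine $\sigma_A$, because distant terms can select a phase. They do determine a measurement that reads $\sigma_A$ off a \emph{single} copy of a neighbourhood of $A$. The number of phases is therefore bounded by the Hilbert space dimension of that neighbourhood. Single-copy tomography with a known Hamiltonian is due to Farhi et al.\ \cite{Farhi}, and a quasi-local version to Chen and King \cite{ChenKing}. Our learner cannot perform that measurement. We use its existence only to count.

\subsection{Combining counting with hypothesis selection}

In what follows $0<\eps,\delta<1/2$.

\begin{theorem}[Learning all $k$-local observables]\label{thm:marg}
Let $\sigma$ be an unknown state in $\cG(\Delta)$ or $\cT(\beta,\xi)$. From
\[
\poly(k,\zeta,\log\eps^{-1})\;\eps^{-2}\log(n/\delta)
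\]
copies one can obtain states $\hat\sigma_A$ such that, with probability at least $1-\delta$,
\[
\|\hat\sigma_A-\sigma_A\|_1\le\eps\qquad\text{for all }A\subset\Lambda\text{ with }|A|\le k .
\]
\end{theorem}

The sets $A$ need not be connected. The guarantee holds for each $k$-local observable separately, whereas $W_1\le\eps n$ controls only spatial averages. By truncation at $k=\lceil\eps^{-1/a}\rceil$, all observables $\sum_AO_A$ with $\sum_A|A|^a\|O_A\|\le1$ are also estimated from $\poly(\zeta,\eps^{-1})\log(n/\delta)$ copies, for any fixed $a>0$. This proves the conjecture of \cite{RF} for $k$-local and quasi-local observables of equilibrium states. The factor $\eps^{-2}\log n$ is needed already for $n$ independent biased coins.

The second theorem treats all Lipschitz observables and assumes nothing about correlations.

\begin{theorem}[Learning in Wasserstein distance]\label{thm:W1}
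Let $\sigma$ be an unknown state in $\cT(\beta)$ or $\cG(\Delta)$, and let $\ell\ge1$. From $\poly(\ell,\zeta,\eps^{-1},\log\delta^{-1})$ copies, a number independent of $n$, one can obtain a state $\hat\sigma$ such that, with probability at least $1-\delta$,
\[
|\tr[O(\sigma-\hat\sigma)]|\le\big(56\,b_\ell(\sigma)+\eps\big)\,n\,\|O\|_{\Lip}\qquad\text{for all observables }O.
\]
\end{theorem}

Tomography of each block would cost $e^{\Theta(\ell^D)}$ copies, and hence a number exponential in $\eps^{-1}$ in the applications below. The content of the theorem is the polynomial dependence on $\ell$.

\begin{cor}\label{cor}
Error $\eps n$ in $W_1$ is achieved in the following cases.
\begin{enumerate}
\item[(i)] If $\sigma\in\cT(\beta)$ satisfies TC with constant $\alpha$, then $\poly(\alpha^{-1},\beta,\eps^{-1},\log\delta^{-1})$ copies suffice.
\item[(ii)] Fix $K\ge1$ and $p>D$. If $\sigma\in\cT(\beta)\cup\cG(\Delta)$ satisfies $\|\sigma_{AA'}-\sigma_A\otimes\sigma_{A'}\|_1\le K|A|\dist(A,A')^{-p}$ for every box $A$ and every disjoint region $A'$, then $\poly(\zeta,\eps^{-1},\log\delta^{-1})$ copies suffice. Here the polynomial also depends on $K$ and $p$.
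\end{enumerate}
\end{cor}

Part (i) recovers, on lattices and with a larger polynomial, the sample complexity statement of \cite[Theorem 1.1]{RF}. For constant $\alpha$ it no longer depends on $n$. Theorem~\ref{thm:W1} is strictly more general. The Ising ferromagnet with plus boundary conditions has $b_\ell\to0$ uniformly in $n$ at every temperature, while in its ordered phase TC can hold only with $\alpha=\cO(n^{-1/D})$ (Sec.~\ref{sec:examples}).

Finally, Sec.~\ref{sec:lower} shows that Theorem~\ref{thm:marg} fails if one drops either the Hamiltonian or the clustering. In particular, the conjectured extension is false for general states with decaying correlations.

\section{Conclusion}

On lattices, few-copy learning does not need a TC inequality or stability of the state under changes of its Hamiltonian. It is enough that few states are locally compatible with a given Hamiltonian. A spectral gap guarantees this in every dimension, and so does decay of correlations at any positive temperature.

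Our results have three limitations. They concern sample complexity only: the polynomials have large degree, the measurements act jointly on the copies of a region, and we make no claim of computational efficiency. The protocol of \cite{RF} needs only single-qubit measurements. Second, we use the lattice geometry, whereas \cite{RF} allows general hypergraphs. Third, under a gap or Eq.~\eqref{eq:clust} alone we control quasi-local observables but not every Lipschitz observable. By Theorem~\ref{thm:W1}, the remaining step would follow from polynomial decay of $b_\ell$ for these states, which we do not prove.

\section{Methods}
\subsection{Summary of the procedure and contributions}

\paragraph{Input:} The lattice, the class of states, the parameters $\eps,\delta$, and the locality $k$ or block size $\ell$.

\paragraph{Step 1:} Cover the lattice by a constant number of families of disjoint boxes. The side of the boxes does not depend on $n$.

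\paragraph{Step 2:} For each box, list candidate marginals. Our contribution is that the logarithm of the length of the list is polynomial. For Theorem~\ref{thm:marg} this is Theorem~\ref{thm:net}. For general Gibbs states we use a different argument. The marginal on a box has relative entropy of the order of the surface with respect to the Gibbs state of the box, as in the thermal area law \cite{Wolf}. We show that few states can have this property while being close to block products and far from each other.

\paragraph{Step 3:} Select a candidate in each box with the algorithms of B\u{a}descu and O'Donnell \cite{BO}. Disjoint boxes share the same copies.

\paragraph{Output:} Tensor products of the selected states or of their marginals.

\appendix
\section*{Supplemental Material}

Sec.~\ref{sec:tools} lists the known results that we use. Sec.~\ref{sec:count} proves Theorem~\ref{thm:net}, and Sec.~\ref{sec:marg} deduces Theorem~\ref{thm:marg}. Sec.~\ref{sec:W1} proves Theorem~\ref{thm:W1} and Corollary~\ref{cor}. Sec.~\ref{sec:lower} contains the lower bounds.

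Logarithms are natural, $\|\cdot\|$ is the operator norm, and $D(\rho\|\omega)=\tr[\rho(\log\rho-\log\omega)]$, also for unnormalized $\omega$. We write $A^{+r}=\{x\in\Lambda:\dist(x,A)\le r\}$, so that $|A^{+r}|\le|A|(2r+1)^D$. The letters $C,C',C''$ denote constants that depend only on $D$ and $r_0$ and may change between occurrences.

\section{Known results}\label{sec:tools}

\paragraph{Locality \cite{NS,HK}.} There is a constant $v\ge1$ with the following property. If $O$ is supported on $S$ and $H'=\sum_{x\in S^{+R}}h_x$, then
\begin{equation}\label{eq:LR}
\|e^{itH}Oe^{-itH}-e^{itH'}Oe^{-itH'}\|\le C|S|\,\|O\|\,e^{v|t|-R}.
\end{equation}
By the exponential clustering theorem, every state in $\cG(\Delta)$ satisfies Eq.~\eqref{eq:clust} with $\xi=C/\Delta$.

\paragraph{Recovery \cite{FR}.} For every state $\rho_{XYJ}$ there is a channel $\mathcal R$ from $Y$ to $XY$ with
\begin{equation}\label{eq:FR}
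\|\rho_{XYJ}-\mathcal R(\rho_{YJ})\|_1^2\le4\,I(X:J|Y)_\rho .
\end{equation}

\paragraph{Selection \cite[Theorems 1.4 and 1.5]{BO}.} Let $\rho$ be an unknown state of $q$ qubits.
\begin{itemize}
\item[(S1)] The expectations of $M$ known observables $0\le O_i\le I$ can all be estimated to error $\eps$, with failure probability $\delta$, from $\poly(\log M,q,\eps^{-1},\log\delta^{-1})$ copies.
\item[(S2)] If $\rho$ is within $\theta$ in trace norm of one of $M$ known states, then a state within $15\theta$ of $\rho$ can be found, with failure probability $\delta$, from $\poly(\log M,\log\theta^{-1})\,\theta^{-2}\log\delta^{-1}$ copies.
\end{itemize}
To obtain this form of (S2), run the algorithm of \cite[Theorem 1.5]{BO} $\cO(\log\delta^{-1})$ times, each with error $5\theta$ and success probability $3/4$. Return an output that is within $10\theta$ of a majority of the outputs.

\paragraph{Wasserstein distance \cite{DMTL}.} For states of $q$ qubits:
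\begin{itemize}
\item[(W1)] $\frac12\|\rho-\sigma\|_1\le W_1(\rho,\sigma)\le\frac q2\|\rho-\sigma\|_1$. Hence the spectrum of $O$ lies in an interval of length $q\|O\|_{\Lip}$. If $\tr_S\rho=\tr_S\sigma$, then $W_1(\rho,\sigma)\le|S|\,\|\rho-\sigma\|_1$.
\item[(W2)] $W_1(\rho,\sigma)\ge\sum_QW_1(\rho_Q,\sigma_Q)$ for every partition of the sites into sets $Q$, with equality if both states are products over the partition.
\item[(W3)] If $a$ is the maximum of $\|O-UOU^\dagger\|$ over single-site unitaries $U$, then $a\le\|O\|_{\Lip}\le2a$. The upper bound follows by averaging over $U$.
\end{itemize}

\paragraph{Two elementary bounds.} The Gibbs states $\sigma,\sigma'$ of $H,H'$ satisfy
\begin{equation}\label{eq:pert}
\tfrac12\|\sigma-\sigma'\|_1^2\le D(\sigma\|\sigma')\le2\beta\|H-H'\|.
\end{equation}
For Hermitian $Z$ on $k$ qubits, with $P$ ranging over the $4^k$ Pauli strings,
\begin{equation}\label{eq:pauli}
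\|Z\|_1\le2^{k/2}\|Z\|_2\le2^k\max_P|\tr[PZ]|.
\end{equation}

\section{Counting the marginals of equilibrium states}\label{sec:count}

Fix a set $A$ of $k$ sites. For $p\in[-1,1]$, let $\mathsf c(p)$ be the state of a classical bit with values $\pm1$ and mean $p$.

\begin{defi}[Common probe]
States $\sigma_1,\dots,\sigma_M$ have a \emph{common $\eta$-probe} on $Y\subset\Lambda$ if, for every Pauli string $P$ on $A$, there is a channel $\Phi_P$ from $Y$ to $Y$ and one classical bit such that
\[
\frac1M\sum_{j=1}^M\big\|\Phi_P(\sigma_{j,Y})-\sigma_{j,Y}\otimes\mathsf c(\tr[\sigma_jP])\big\|_1\le\eta .
\]
\end{defi}

\begin{lem}\label{lem:pack}
Let $0<\theta<1/2$ and suppose that $\|\sigma_{i,A}-\sigma_{j,A}\|_1>\theta$ for all $i\ne j$. If the states have a common $\eta$-probe on $Y$ with $\eta=\theta^2/64^{k+1}$, then $M\le2^{|Y|+1}$.
\end{lem}

\begin{proof}
Take one copy of $\sigma_{j,Y}$, with $j$ uniformly random. Apply each $\Phi_P$ to it $T=\lceil16^{k+1}\theta^{-2}\rceil$ times in succession and keep all output bits. By the triangle inequality and contractivity of channels, the state of the bits differs from $\bigotimes_P\mathsf c(\tr[\sigma_jP])^{\otimes T}$ by at most $4^kT\eta\le1/2$ in trace norm, on average over $j$.

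For independent bits, Chebyshev's inequality shows that all $4^k$ empirical means are within $\theta2^{-k-1}$ of their expectations, except with probability $4^k\cdot4^{k+1}/(T\theta^2)\le1/4$. By Eq.~\eqref{eq:pauli}, any two of the states differ by more than $\theta2^{-k}$ on some $P$, so such means identify $j$. We have thus described a measurement $\{E_j\}$ on $Y$ with average success probability at least $3/4-1/4$. Therefore
\[
\frac12\le\frac1M\sum_j\tr[E_j\sigma_{j,Y}]\le\frac1M\sum_j\tr E_j=\frac{2^{|Y|}}M.\qedhere
\]
\end{proof}

\begin{prop}[Existence of common probes]\label{prop:probe}
Let $\cC$ be $\cG(\Delta)$ or $\cT(\beta,\xi)$, and let $0<\eta<1/2$. There are a region $B\supset A$ and $\nu\in(0,1)$, with $|B|$ and $\log\nu^{-1}$ at most $\poly(k,\zeta,\log\eta^{-1})$, such that the following holds. Let $H^*=\sum_xh^*_x$ be any local Hamiltonian, and let $\sigma_1,\dots,\sigma_M\in\cC$ have Hamiltonians $H_j=\sum_xh_{j,x}$ with $\|h_{j,x}-h_x^*\|\le\nu$ for all $x\in B$. Then these states have a common $\eta$-probe on a subset of $B$.
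\end{prop}

We prove the proposition in the next two subsections. It implies the counting theorem as follows.

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Take $B$ and $\nu$ from Proposition~\ref{prop:probe} with $\eta=\theta^2/64^{k+1}$. Each $h_x$ lies in the unit ball of a real vector space of dimension at most $C$, and this ball has a $\nu$-net of size $(3/\nu)^C$. Choose a Hamiltonian for each state of $\cC$ and round its terms with $x\in B$ to these nets. This divides $\cC$ into at most $(3/\nu)^{C|B|}$ cells.

By Proposition~\ref{prop:probe} and Lemma~\ref{lem:pack}, a family of states in one cell whose marginals on $A$ are more than $\theta$ apart has at most $2^{|B|+1}$ members. A maximal such family gives a $\theta$-net for the cell. Hence $\log M\le C|B|\log(3/\nu)$. The explicit bound for ground states follows from the values of $B$ and $\nu$ below.
\end{proof}

\subsection{Gapped ground states}

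We use the Gaussian filter of Hastings \cite{Hastings}; compare \cite{ChenKing}.

\begin{proof}[Proof of Proposition~\ref{prop:probe} for $\cG(\Delta)$]
Let $Y=B=A^{+(R+r_0)}$ and $H^*_R=\sum_{x\in A^{+R}}h_x^*$. Let $t$ be a centred Gaussian variable of variance $R/v^2$, and put
\[
P^*=\mathbb E_t\big[e^{itH_R^*}Pe^{-itH_R^*}\big].
\]
This is a Hermitian operator on $Y$ of norm at most one, and it does not depend on $j$.

Let $\psi$ be the ground vector of $H_j$, with energy $E_0$, and let $p=\langle\psi|P|\psi\rangle$. Then
\[
\mathbb E_t\big[e^{itH_j}Pe^{-itH_j}\big]\psi=e^{-R(H_j-E_0)^2/(2v^2)}P\psi ,
\]
which is within $e^{-R\Delta^2/(2v^2)}$ of $p\psi$. Truncate $H_j$ by Eq.~\eqref{eq:LR}, using $\mathbb Ee^{v|t|}\le2e^{R/2}$. Then replace the truncated Hamiltonian by $H_R^*$, which changes the evolved operator by at most $2|t|\nu|B|$. We obtain
\[
\|(P^*-p)\psi\|\le e^{-R\Delta^2/(2v^2)}+Cke^{-R/2}+2\nu|B|\sqrt R .
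\]
The right side is at most $\eta^2/4$ for $R=\lceil C'\Delta^{-2}\log(k/\eta)\rceil$ and $\nu=\eta^2/(16|B|\sqrt R)$.

Define $K_\pm=\sqrt{(I\pm P^*)/2}$ and $\Phi_P(\tau)=\sum_\pm K_\pm\tau K_\pm\otimes|{\pm1}\rangle\langle{\pm1}|$. Since $|\sqrt a-\sqrt b|^2\le|a-b|$,
\[
\sum_\pm\Big\|\Big(K_\pm-\sqrt{(1\pm p)/2}\Big)\psi\Big\|^2\le\langle\psi|\,|P^*-p|\,|\psi\rangle\le\eta^2/4 .
\]
So the unit vectors $\sum_\pm K_\pm\psi\otimes|{\pm1}\rangle$ and $\psi\otimes\sum_\pm\sqrt{(1\pm p)/2}\,|{\pm1}\rangle$ define states within $\eta$ in trace norm. Dephasing the bit and tracing out $\Lambda\setminus Y$ gives the required bound for each $j$.
\end{proof}

\subsection{Gibbs states with decay of correlations}

Here the probe rebuilds a neighbourhood of $A$ from a surrounding shell, measures it, and discards it. Local recoverability of Gibbs states is known at all temperatures \cite{CR,Yang,NK}, and a strong form of it was related to decay of correlations in \cite{Chen}. We need one recovery channel for many Hamiltonians at once, so we include a proof of that version. It makes Petz's sufficiency criterion \cite{Petz} quantitative, by passing to real time as in \cite{Yang,NK}.

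\begin{lem}[Common recovery channel]\label{lem:rec}
Let $X\subset\Lambda$ be nonempty, $0<\eta<1/2$ and $R\ge C\beta^2(|X|+\log(\beta/\eta))$. Put $B=X^{+(R+3r_0)}$ and $Y=B\setminus X$. Let $\sigma_1,\dots,\sigma_M$ be Gibbs states of local Hamiltonians $H_j$ that have the same terms $h_x$ for $x\in B$. Then there is a channel $\mathcal R$ from $Y$ to $XY$ with
\[
\frac1M\sum_j\|\mathcal R(\sigma_{j,Y})-\sigma_{j,XY}\|_1\le\eta .
\]
\end{lem}

\begin{proof}
Let $V=\sum_{x\in X^{+r_0}}h_x$, so that $H_j-V$ acts trivially on $X$. Add a classical register $J$ and set
\[
\rho=\frac1M\sum_j\frac{e^{-\beta H_j}}{\tr e^{-\beta H_j}}\otimes|j\rangle\langle j|,\qquad
\omega=\frac1M\sum_j\frac{e^{-\beta(H_j-V)}}{\tr e^{-\beta H_j}}\otimes|j\rangle\langle j| .
\]
Then $\omega=I_X\otimes\tau$ with $\tau>0$, and $\tr\omega\le e^{C\beta|X|}$. By Eq.~\eqref{eq:FR}, it suffices to show $I(X:J|Y)_\rho\le\eta^2/4$.

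\emph{Reduction to a variational problem.} Let $Z$ consist of $J$ and $\Lambda\setminus B$. We have
\[
D(\rho\|\omega)=-S(X|YZ)_\rho+D(\rho_{YZ}\|\tau),\qquad
D(\rho_B\|\omega_B)=-S(X|Y)_\rho+D(\rho_Y\|\tau_Y).
\]
By data processing, $I(X:J|Y)\le I(X:Z|Y)\le D(\rho\|\omega)-D(\rho_B\|\omega_B)$.

On matrices with the Hilbert--Schmidt inner product, let $\Gamma(a)=\omega a\rho^{-1}$ and $\Omega=\rho^{1/2}$. The operator $\Gamma$ is positive, and
\[
D(\rho\|\omega)=-\langle\Omega,\log(\Gamma)\,\Omega\rangle=\int_0^\infty\Big(\langle\Omega,(\Gamma+s)^{-1}\Omega\rangle-\frac1{1+s}\Big)ds .
\]
Completing the square gives $\langle\Omega,(\Gamma+s)^{-1}\Omega\rangle=\max_a\varphi_s(a)$, where
\[
\varphi_s(a)=2\operatorname{Re}\tr[\rho a]-\tr[\omega aa^\dagger]-s\tr[\rho a^\dagger a].
\]
The maximizer $a_s$ is given by $a_s\Omega=(\Gamma+s)^{-1}\Omega$, and
\begin{equation}\label{eq:square}
\varphi_s(a_s)-\varphi_s(a)\le(\tr\omega+s)\,\|a-a_s\|^2 .
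\end{equation}
The corresponding functional for $(\rho_B,\omega_B)$ is the restriction of $\varphi_s$ to operators supported on $B$. Hence
\[
I(X:J|Y)\le\int_0^\infty g(s)\,ds,\qquad g(s)=\varphi_s(a_s)-\max_{a\text{ on }B}\varphi_s(a).
\]
We split the integral at $1/T$ and $T$, for some $T>1$.

\emph{Large $s$.} We have $\varphi_s(a_s)\le1/s$ and $\varphi_s(I/s)=1/s-s^{-2}\tr\omega$. Thus $\int_T^\infty g\le e^{C\beta|X|}/T$.

\emph{Small $s$.} Take $a=0$. For $0<\gamma\le1$, the inequality $\log(1+x)\le x^\gamma/\gamma$ gives
\[
\int_0^{1/T}g\le\big\langle\Omega,\log\big(1+(T\Gamma)^{-1}\big)\Omega\big\rangle\le\gamma^{-1}T^{-\gamma}\langle\Omega,\Gamma^{-\gamma}\Omega\rangle\le\gamma^{-1}T^{-\gamma}\|\omega^{-\gamma}\rho^\gamma\| .
\]
Each term of $H_j$ overlaps at most $d_0=(4r_0+1)^D$ terms, so $\|\operatorname{ad}_{H_j}^m(h_x)\|\le m!\,(2d_0)^m$. It follows that $\|e^{zH_j}Ve^{-zH_j}\|\le2|X^{+r_0}|$ for $0\le z\le1/(4d_0)$. Choose $\gamma=1/(4d_0\beta)$. Gr\"onwall's inequality gives
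\[
\|\omega^{-\gamma}\rho^\gamma\|=\max_j\|e^{\gamma\beta(H_j-V)}e^{-\gamma\beta H_j}\|\le e^{C|X|}.
\]

\emph{Intermediate $s$.} Let $u(t)=\omega^{it}\rho^{-it}$, so that $\Gamma^{it}\Omega=u(t)\Omega$. From the identity
\[
\frac1{1+e^y}=\frac12-\int_0^\infty\frac{\sin(yt)}{\sinh(\pi t)}\,dt ,
\]
applied to $y=\log(\Gamma/s)$, we get
\begin{equation}\label{eq:as}
s\,a_s=\frac I2-\int_0^\infty\frac{s^{-it}u(t)-s^{it}u(-t)}{2i\sinh(\pi t)}\,dt .
\end{equation}
The $j$-th block of $u(t)$ is $u_j(t)=e^{-i\beta t(H_j-V)}e^{i\beta tH_j}$. It solves $u_j'(t)=i\beta\,u_j(t)\,e^{-i\beta tH_j}Ve^{i\beta tH_j}$. Define $w(t)$ in the same way, with $H_j$ replaced by $\sum_{x\in X^{+(R+2r_0)}}h_x$. This unitary is supported on $B$ and does not depend on $j$. Comparing the two differential equations by Eq.~\eqref{eq:LR},
\[
\|u(t)-w(t)\|\le\min\big\{2,\;C\beta|t|\,|X|^2e^{v\beta|t|-R}\big\}.
\]
Define $a'_s$ by Eq.~\eqref{eq:as} with $w$ in place of $u$. It is supported on $B$. Splitting the integral at $t=R/(2v\beta)\ge1$ yields
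\[
s\|a_s-a_s'\|\le\mu:=C\beta|X|^2e^{-R/(2v\beta)} .
\]
By Eq.~\eqref{eq:square}, $\int_{1/T}^Tg\le\mu^2(T\tr\omega+2\log T)\le3\mu^2Te^{C\beta|X|}$.

Altogether,
\[
I(X:J|Y)\le4d_0\beta\,e^{C|X|}\,T^{-1/(4d_0\beta)}+e^{C\beta|X|}T^{-1}+3\mu^2Te^{C\beta|X|}.
\]
The first two terms are each at most $\eta^2/12$ for $\log T=C'\beta(|X|+\log(\beta/\eta))$. So is the third once $R\ge C''\beta\log T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:probe} for $\cT(\beta,\xi)$]
Let $X=A^{+r}$, with $r$ chosen below. Take $B$ and $Y$ from Lemma~\ref{lem:rec}, with accuracy $\eta/3$ and the smallest admissible integer $R$. Let $\sigma_j'$ be the Gibbs state obtained by replacing $h_{j,x}$ with $h_x^*$ for $x\in B$. With $\nu=\eta^2/(144\beta|B|)$, Eq.~\eqref{eq:pert} gives $\|\sigma_j-\sigma_j'\|_1\le\eta/6$. The common recovery channel $\mathcal R$ of the $\sigma_j'$ therefore recovers the $\sigma_j$ with average error at most $2\eta/3$.

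Let $\Phi_P$ apply $\mathcal R$, measure $P$, and discard $X$. Applied to $\sigma_{j,XY}$, the last two operations produce
\[
\sum_\pm\tr_X\Big[\frac{I\pm P}2\,\sigma_{j,XY}\Big]\otimes|{\pm1}\rangle\langle{\pm1}| .
\]
With $p=\tr[\sigma_jP]$, the trace norm distance of this state from $\sigma_{j,Y}\otimes\mathsf c(p)$ is
\[
\big\|\tr_X[(P-p)\sigma_{j,XY}]\big\|_1=\max_{\|O_Y\|\le1}\big|\tr[\sigma_j(P-p)O_Y]\big|\le|Y|\,e^{\xi k-r/\xi},
\]
by Eq.~\eqref{eq:clust}. Put $\kappa=k+\beta+\xi+\log\eta^{-1}$. Since $|Y|\le|B|\le\poly(r,\kappa)$, the last expression is at most $\eta/3$ for $r=\lceil C\kappa^3\rceil$. Note that clustering was used only for the original states $\sigma_j$.
\end{proof}

\section{Combining the counting theorem with hypothesis selection}\label{sec:marg}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
In both classes $\sigma$ is $\xi$-clustering with $\xi\le C\zeta$. Choose an integer $r\le\poly(k,\zeta,\log\eps^{-1})$ such that $2^kk^2e^{\xi k-r/\xi}\le\eps/2$.

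Given $A$ with $|A|\le k$, join two of its sites if their distance is at most $r$. Let $A_1,\dots,A_m$ be the connected components. For a Pauli string $P=P_1\otimes\dots\otimes P_m$, applying Eq.~\eqref{eq:clust} $m-1$ times gives
\[
\Big|\tr[\sigma P]-\prod_i\tr[\sigma P_i]\Big|\le k^2e^{\xi k-r/\xi}.
\]
By Eq.~\eqref{eq:pauli},
\begin{equation}\label{eq:factor}
\|\sigma_A-\sigma_{A_1}\otimes\dots\otimes\sigma_{A_m}\|_1\le\eps/2 .
\end{equation}

Each $A_i$ has diameter less than $s=kr$. It therefore lies in one of the boxes
\[
Q=\Lambda\cap\big(sz+\{1,\dots,2s\}^D\big),\qquad z\in\mathbb Z_{\ge0}^D .
\]
At most $n$ of these boxes are nonempty. The parities of the coordinates of $z$ sort them into $2^D$ families of disjoint boxes.

Set $\theta=\eps/(30k)$. By Theorem~\ref{thm:net}, the possible marginals on a box have a $\theta$-net of logarithmic size $\poly(k,\zeta,\log\eps^{-1})$. Apply (S2) in each box with failure probability $\delta/n$. Measurements on disjoint boxes act on different qubits, so one batch of copies serves a whole family. This uses the stated number of copies. By the union bound, with probability at least $1-\delta$ every box has an estimate within $\eps/(2k)$.

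Let $\hat\sigma_{A_i}$ be the marginal of the estimate for a box containing $A_i$, and let $\hat\sigma_A=\bigotimes_i\hat\sigma_{A_i}$. By Eq.~\eqref{eq:factor}, its error is at most $\eps/2+m\eps/(2k)\le\eps$.
\end{proof}

\section{Recovery in Wasserstein distance}\label{sec:W1}

\subsection{Counting states close to block products}

Block products that are far apart in $W_1$ can be distinguished with exponentially small error. We need tests that still work on states which are merely $W_1$-close to them, and such states may be orthogonal to the products. We obtain these tests from operators with a Lipschitz logarithm. Polyanskiy and Wu \cite{PW} used the analogous property of classical densities to prove continuity of the entropy.

\begin{lem}\label{lem:W1count}
Let $q$ qubits be partitioned into blocks of at most $\ell^D$ qubits. Let $\tau$ be a state, $0<\eps\le1/2$, $s\ge\eps$, and let $E\ge0$ satisfy
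\begin{equation}\label{eq:Econd}
E+2\le\frac{\eps^3q}{2\ell^D}.
\end{equation}
Consider the states $\rho$ with $D(\rho\|\tau)\le E$ that are within $sq$ in $W_1$ of a block product. This set has an $18sq$-net in $W_1$ with at most $e^q$ elements.
\end{lem}

\begin{proof}
Put $t=\eps/\ell^D$ and $M=\lfloor e^{t\eps q}\rfloor$, so that $2\le M\le e^q$. It suffices to show that the set contains no $M$ states $\rho_1,\dots,\rho_M$ at pairwise distance greater than $18sq$. Suppose that it does, and choose block products $\pi_i$ with $W_1(\rho_i,\pi_i)\le sq$.

\emph{Pairwise tests.} Fix $i<j$. For a block $F$, let $w_F=W_1(\pi_{i,F},\pi_{j,F})$. By (W2), $\sum_Fw_F\ge16sq$. Choose an optimal observable $O_F$ with $\|O_F\|_{\Lip}\le1$, shifted so that
\[
\tr[\pi_{i,F}O_F]=-w_F/2,\qquad\tr[\pi_{j,F}O_F]=w_F/2 .
\]
By (W1), $\|O_F\|\le|F|$, so $\|tO_F\|\le\eps\le1/2$. Define the commuting positive operators
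\[
G_{ij}=\bigotimes_F(I+tO_F),\qquad G_{ji}=\bigotimes_F(I-tO_F).
\]
For all $i\ne j$ and all single-site unitaries $U$, they satisfy
\begin{equation}\label{eq:G}
\tr[\pi_iG_{ij}]\le e^{-8tsq},\qquad G_{ij}\ge e^{-2tq},\qquad G_{ij}G_{ji}\ge e^{-2t\eps q},\qquad UG_{ij}U^\dagger\le e^{2t}G_{ij}.
\end{equation}
The first bound holds because the trace equals $\prod_F(1-tw_F/2)$. The next two use $1-x\ge e^{-2x}$ on $[0,1/2]$, together with $t^2\sum_F|F|^2\le t\eps q$. For the last, (W3) gives
\[
U(I\pm tO_F)U^\dagger\le I\pm tO_F+tI\le(1+2t)(I\pm tO_F).
\]

\emph{One test for each state.} Let $G_i=\sum_{j\ne i}G_{ij}$ and $K_i=-\log G_i$. The last bound in Eq.~\eqref{eq:G} passes to the sum $G_i$. Applying it to $U$ and $U^\dagger$ and using operator monotonicity of the logarithm, we get $\|K_i-UK_iU^\dagger\|\le2t$. Hence $\|K_i\|_{\Lip}\le4t$. Also $K_i\le2tq$.

By Jensen's inequality, $\tr[\pi_iK_i]\ge8tsq-\log M\ge7tsq$. The Lipschitz bound then gives $\tr[\rho_iK_i]\ge3tsq$. Let $\Pi_i$ be the spectral projection of $K_i$ onto $[2tsq,\infty)$. From $K_i\le2tsq\,I+2tq\,\Pi_i$ we conclude
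\begin{equation}\label{eq:weight}
\tr[\rho_i\Pi_i]\ge s/2\ge\eps/2 .
\end{equation}

\emph{The tests are almost orthogonal.} We have $\|\Pi_iG_{ij}^{1/2}\|^2\le\|\Pi_iG_i\Pi_i\|\le e^{-2tsq}$. For $i\ne j$ it follows that
\[
\|\Pi_i\Pi_j\|=\big\|\Pi_iG_{ij}^{1/2}\,(G_{ij}G_{ji})^{-1/2}\,G_{ji}^{1/2}\Pi_j\big\|\le e^{-2tsq+t\eps q}\le\frac1M .
\]
The norm of $\sum_i\Pi_i$ equals that of the block matrix $(\Pi_i\Pi_j)_{ij}$, so it is at most $2$. Some $i$ thus has $\tr[\tau\Pi_i]\le2/M$. Data processing under the measurement $\{\Pi_i,I-\Pi_i\}$ and Eq.~\eqref{eq:weight} give
\[
E\ge D(\rho_i\|\tau)\ge\frac\eps2\log\frac M2-\log2\ge\frac\eps2(t\eps q-\log4)-\log2>\frac{\eps^3q}{2\ell^D}-2 .
\]
This contradicts Eq.~\eqref{eq:Econd}.
\end{proof}

\subsection{The learning protocol}

\begin{proof}[Proof of Theorem~\ref{thm:W1}]
Let $\pi$ attain the minimum in Eq.~\eqref{eq:bl}. Partition $\Lambda$ into boxes $Q$ that are unions of blocks, and let $s_Q=W_1(\sigma_Q,\pi_Q)/|Q|\le1$. For any states $\hat\sigma_Q$, (W2) and the triangle inequality give
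\begin{equation}\label{eq:glue}
\sum_Qs_Q|Q|\le b_\ell n,\qquad
W_1\Big(\sigma,\bigotimes_Q\hat\sigma_Q\Big)\le2b_\ell n+\sum_QW_1(\sigma_Q,\hat\sigma_Q).
\end{equation}
We will achieve, in each box and with failure probability at most $\eps\delta$,
\begin{equation}\label{eq:box}
W_1(\sigma_Q,\hat\sigma_Q)\le(54s_Q+56\eps)|Q|.
\end{equation}
All boxes share the same copies. By Markov's inequality, with probability at least $1-\delta$ the failed boxes contain at most $\eps n$ sites. By (W1) they then contribute at most $\eps n$ to the sum. Eq.~\eqref{eq:glue} bounds the total error by $(56b_\ell+57\eps)n$, and the theorem follows on rescaling $\eps$.

\emph{Ground states.} Take the boxes to be the blocks. Theorem~\ref{thm:net} and (S2) with $\theta=\eps$, followed by (W1), give Eq.~\eqref{eq:box}.

\emph{Gibbs states: the list.} Let $L_0$ be the least multiple of $\ell$ above $C'\beta\ell^D\eps^{-3}$. Suppose first that $L\ge L_0$, and choose boxes with all sides in $[L_0,2L_0)$. Fix one of them and put $q=|Q|$.

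At most $Cq/L_0$ of the balls supporting the terms of $H$ meet both $Q$ and its complement. Delete those terms, and round the terms whose balls lie inside $Q$ to fixed nets of precision $1/(2\beta q)$. The new Gibbs state is a product across the boundary of $Q$. Its marginal $\tau$ on $Q$ belongs to a known family of at most $(6\beta q)^{Cq}$ states. By Eq.~\eqref{eq:pert} and data processing,
\[
D(\sigma_Q\|\tau)\le E:=2C\beta q/L_0+1 .
\]
Since $q\ge L_0$, Eq.~\eqref{eq:Econd} holds if $C'$ is large enough. Take the union of the nets of Lemma~\ref{lem:W1count} over all $\tau$ in the family and all $s\in\{\eps,2\eps,\dots,\lceil1/\eps\rceil\eps\}$. This list $\{\rho_i\}$ does not depend on $\sigma$. Its logarithmic size is $\poly(\ell,\beta,\eps^{-1})$, and it contains a state within $w=18(s_Q+\eps)q$ of $\sigma_Q$.

If $L<L_0$, take the single box $Q=\Lambda$, so that $q<L_0^D$. Rounding all terms to precision $\eps^2/(\beta q)$ gives a list with the same properties, by Eq.~\eqref{eq:pert} and (W1).

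\emph{Gibbs states: the selection.} We use the minimum distance estimator \cite{Yatracos}. For each pair $i,j$, choose an observable $O_{ij}$ attaining $W_1(\rho_i,\rho_j)$, shifted so that $0\le O_{ij}\le qI$. Use (S1) to obtain estimates $o_{ij}$ of all $\tr[\sigma_QO_{ij}]$ to error $\eps q$. This takes $\poly(\ell,\beta,\eps^{-1},\log\delta^{-1})$ copies. Output the $\rho_a$ that minimizes $\max_{ij}|\tr[\rho_aO_{ij}]-o_{ij}|$.

Let $\rho_b$ be within $w$ of $\sigma_Q$. The maximum is at most $w+\eps q$ for $\rho_b$, and hence also for $\rho_a$. Evaluating on $O_{ab}$ gives $W_1(\rho_a,\rho_b)\le2w+2\eps q$. So $W_1(\rho_a,\sigma_Q)\le3w+2\eps q$, which is Eq.~\eqref{eq:box}.
\end{proof}

\subsection{States with a good block approximation}\label{sec:examples}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Delete the at most $Cn/\ell$ terms of $H$ whose balls meet more than one block. The resulting Gibbs state $\pi$ is a block product, and $D(\pi\|\sigma)\le2C\beta n/\ell$ by Eq.~\eqref{eq:pert}. The TC inequality gives $b_\ell\le\sqrt{C\beta/(\alpha\ell)}$.

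(ii) Remove from each block the sites within distance $w$ of another block. This removes at most $Cwn/\ell$ sites and leaves boxes $A_1,\dots,A_m$. Let $\sigma^{(i)}$ be the state $\sigma_{A_1}\otimes\dots\otimes\sigma_{A_i}\otimes\sigma_{A_{i+1}\dots A_m}$, with the removed sites maximally mixed. Then $\sigma^{(m)}$ is a block product.

By (W1), $W_1(\sigma,\sigma^{(0)})\le2Cwn/\ell$. The states $\sigma^{(i-1)}$ and $\sigma^{(i)}$ agree after tracing out $A_i$, so their $W_1$ distance is at most $|A_i|K\ell^Dw^{-p}$. Summing over $i$ and taking $w=\lceil\ell^{(D+1)/(p+1)}\rceil$ gives $b_\ell\le CK\ell^{-(p-D)/(p+1)}$.

In both cases a polynomially large $\ell$ makes $56b_\ell\le\eps/2$. Apply Theorem~\ref{thm:W1} with accuracy $\eps/2$.
\end{proof}

\paragraph{An example without TC.} Let $\sigma$ be the nearest-neighbour Ising ferromagnet on $\Lambda$ with plus boundary conditions. Let $m(r)$ be the magnetization at the centre of a cube of radius $r$ with the same boundary conditions. It decreases to a limit $m(\infty)$. Let $\pi$ be the product of the plus-boundary measures of the blocks.

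By Holley's inequality $\pi$ stochastically dominates $\sigma$. On classical states $W_1$ is the Hamming transport distance \cite{DMTL}, so a monotone coupling bounds $W_1(\sigma,\pi)$ by half the difference of the total magnetizations. Grouping the sites by their distance from the boundary of their block, we get
\[
b_\ell\le\frac C\ell\sum_{r=0}^{\ell}\big(m(r)-m(\infty)\big).
\]
This tends to zero uniformly in $n$, at every temperature. On the other hand, the spin-flipped state $\sigma^-$ has $D(\sigma^-\|\sigma)\le C\beta n^{1-1/D}$ and $W_1(\sigma^-,\sigma)\ge m(\infty)n$. In the ordered phase $m(\infty)>0$, so any TC constant is $\cO(n^{-1/D})$.

\section{Lower bounds without the hypotheses}\label{sec:lower}

\begin{prop}
Let $m\ge1$. For each of the following families, estimating a specified $k$-qubit marginal to error $1/10$ in trace norm, with probability $9/10$, requires more than $2^{m-1}$ copies.
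\begin{enumerate}
\item[(a)] The $2$-clustering states with $D=1$ and $n=k=2m$.
\item[(b)] The class $\cT(\beta)$ with $D=2$, $r_0=3$, $n=4^{m+1}$, $k=m+1$, and a suitable $\beta=\cO(m)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $f:\{0,1\}^m\to\{0,1\}$ be uniformly random, and let $p_f$ be the law of $(y,f(y))$ for uniform $y$. After at most $2^{m-1}$ samples from $p_f$, at least half of the values of $f$ are unseen and uniformly random. Each of them contributes at least $2^{-m}$ to the expected $\ell_1$ error of any estimate of $p_f$. The expected error is therefore at least $1/2$.

(a) Let $\sigma_f$ be the uniform distribution on the strings $y_1z_1\dots y_mz_m$ with $z_1\oplus\dots\oplus z_m=f(y)$. If $\dist(A,A')\ge3$, then $A\cup A'$ misses two adjacent sites, and hence some $z_i$. The marginal on $A\cup A'$ is then maximally mixed. At smaller distances, Eq.~\eqref{eq:clust} with $\xi=2$ is trivial. So $\sigma_f$ is $2$-clustering.

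A copy of $\sigma_f$ can be made from a sample of $p_f$, and a fixed channel maps $\sigma_f$ to $p_f$. A learner with the stated guarantee would thus estimate $p_f$ with expected error at most $1/10+2/10<1/2$.

(b) Enumerate $\{0,1\}^m$ as $z^{(1)},\dots,z^{(2^m)}$. Divide the lattice into $2\times2$ cells indexed by $(i,t)$. For $i\le m$ and $t\le2^m$, cell $(i,t)$ holds bits $y_{i,t}$ and $a_{i,t}$. Cell $(m,t)$ also holds a bit $c_t$. The bits $y_{i,1}$ are inputs. With $a_{0,t}=1$ and $c_0=0$, the other bits are assigned the rules
\[
y_{i,t}=y_{i,t-1},\qquad a_{i,t}=a_{i-1,t}\,\mathbf 1[y_{i,t}=z_i^{(t)}],\qquad c_t=c_{t-1}\oplus f(z^{(t)})\,a_{m,t}.
\]
If all rules hold, then $c_{2^m}=f(y)$, where $y=(y_{i,1})_i$.

Let $H$ count the violated rules. Configurations correspond bijectively to choices of the inputs, the unused bits and the set of violated rules. In the Gibbs state, the inputs are therefore uniform, and each rule is violated independently with probability at most $e^{-\beta}$.

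Take $\beta=\log(100\,n2^m)$. Then $2^{m-1}$ copies can be simulated from samples of $p_f$ up to total variation distance $1/100$. The marginal on $(y,c_{2^m})$ is within $2/100$ of $p_f$ in trace norm. A learner would thus estimate $p_f$ with expected error at most $12/100+2\cdot11/100<1/2$.
\end{proof}

By (W1), error $\eps n$ in $W_1$ with $\eps=1/(20n)$ implies error $1/10$ in trace norm. Part (a) therefore also rules out a $\poly(\eps^{-1},\log n)$ Wasserstein guarantee for all states with exponential decay of correlations. Some further structure, such as the Hamiltonian in our theorems, is necessary.

\end{document}
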